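# Which Pre-trained Models Does Modular Learning of Causal Generative Models Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman & Kocaoglu (2023; 2024) train a deep causal generative model in stages, using rule 2 of do-calculus to select the frozen networks that each stage runs. Their modularity condition is sufficient for one particular loss. We ask whether another loss could manage with fewer pre-trained networks, and prove for every semi-Markovian graph that no black-box adversarial loss can. If one network named by the condition is missing, scoring the true module noticeably better than a completely wrong one takes exponentially many queries, in the dimension, *per discriminator sample*. This holds with unlimited training data and an optimal discriminator. As a consequence, we characterize all valid training schedules and compute the unique finest partition in polynomial time. The published $\mathcal H$-graph departs from it in both directions: it can prescribe an impossible order, and it can merge arbitrarily many c-components that can be trained in parallel.

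## 1. Introduction

A deep causal generative model (DCM) has one neural network for each variable of a causal graph. Once it fits the observational distribution, it can sample from identifiable causal queries (Kocaoglu et al., 2018; Xia et al., 2021). Training all networks together is hard when some variables are images. WhatIfGAN (Rahman & Kocaoglu, 2023) and its successor Modular-DCM (Rahman & Kocaoglu, 2024) therefore train a few c-components at a time, in an order given by their $\mathcal H$-graph.

Take their example $\text{Symptoms}\to\text{Xray}\to\text{Diagnosis}$ with $\text{Symptoms}\leftrightarrow\text{Diagnosis}$. They train the two confounded networks by passing generated symptoms through a frozen X-ray generator. But the dataset already contains real X-rays. One could try to mix them with generated symptoms, reuse noise across inputs, or show the discriminator a function of a whole batch. Is the X-ray generator needed at all? In a general graph, which generators are?

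Identification theory cannot answer this. Every c-factor is identifiable from a positive observational distribution (Tian & Pearl, 2002), so the data already determine what each module should do. Existing results give sufficient conditions. Besides the two papers above, Ding et al. (2021) justify local discriminators in graphs without confounders, and Rahman et al. (2024) sample from any identifiable causal effect by training conditional models for that query. To our knowledge, no necessary condition was known.

In this paper, we show that the modularity condition, applied to each c-component separately, is necessary for all black-box adversarial losses. Such a loss is a reduction to the Statistical Difference problem of Sahai & Vadhan (2003). Canonne et al. (2026) recently proved a sampling lower bound for reducing Entropy Difference to that problem. Our lower bound concerns a different task and also allows calls to networks at chosen inputs. Its proof combines Cauchy sketches (Indyk, 2006) with multiparty discrepancy (Babai et al., 1992).

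## 2. Background

**Definition 2.1** (SCM and DCM). Let $G=(\mathcal V,\mathcal E)$ be an acyclic directed mixed graph on $n$ variables. At dimension $d$, each variable takes values in $\{0,1\}^d$. Each variable has a private noise, and each bi-directed edge has a confounding noise. The noises are independent and uniform on $\{0,1\}^{2d}$. A *network* $\mathbb G_v$ is an arbitrary function of the parents of $v$ and the noises incident to $v$. A DCM is a choice of one network per variable. The true structural causal model (SCM) is one such choice, with observational distribution $P$.

The set $An(S)$ includes $S$, and $Pa(S)$ excludes it. A *c-component* is a connected component of the bi-directed edges. We write $\mathrm{TV}$ for total variation distance.

**Definition 2.2** (Module and error). A *module* $M$ is a union of c-components, and a *candidate* is a choice of networks for $M$. Its error is $\mathrm{err}=\mathrm{TV}(P,Q)$, where $Q$ is induced by the candidate together with the true networks outside $M$.

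**C-component factorization** (Tian & Pearl, 2002). Fix a topological order. For $v$ in a c-component $C$, take the probability, over the noise, that the structural equations of $C$ up to and including $v$ hold at given values. Divide it by the same probability without $v$'s equation. The ratio is a kernel $p_v$, taken to be uniform if the denominator is zero. Then $P=\prod_v p_v$. The kernel $p_v$ depends only on the networks of $C$ and on the predecessors of $v$ in $C\cup Pa(C)$. We write $q_v$ for the kernels of a DCM.

## 3. Complete Modular Training

A GAN compares two streams of samples. We let both streams be produced in any way from the data and the available networks.

**Definition 3.1** (Black-box adversarial loss). A *sampler* is a randomized program that adaptively makes at most $k\ge1$ queries and outputs an element of a finite set. A query either draws a fresh row from $P$ or calls an available network at chosen parent values and noises. A *loss* is a pair of samplers $R_0,R_1$, and its value is
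$$L=\mathrm{TV}(\text{output law of }R_0,\ \text{output law of }R_1).$$
The samplers may depend on $G$, on the module and on $d$. Their computation is unrestricted.

The value $L$ is what an optimal bounded discriminator attains with unlimited training data. The budget $k$ limits only the cost of producing one sample for it.

**Definition 3.2** (Trainability). Suppose the true networks of a set $F\subseteq\mathcal V\setminus M$ are available. The module $M$ is *trainable given $F$* if there are losses, one for each large $d$, that make $2^{o(d)}$ queries, call only networks in $M\cup F$, and satisfy
$$L(\text{candidate})\ \ge\ L(\text{true module})+2^{-o(d)}$$
uniformly over all SCMs and all candidates with $\mathrm{err}\ge1/2$.

This requirement is weak. The loss need not vanish at the truth, and it only has to penalize grossly wrong candidates.

### 3.1. The Networks That a Module Needs

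Suppose we generate a c-component $C$ from fresh noise. Any ancestor of $C$ that is a child of a generated variable, or shares noise with one, no longer agrees with the data row. This suggests the following set.

**Definition 3.3** (Closure). $B(C)$ is the set of vertices reachable from $C$, including $C$, by steps $u\to v$ and $u\leftrightarrow v$ that stay inside $An(C)$.

Proposition A.1 shows that $B(C)\setminus C$ is the unique smallest ancestor set satisfying the rule-2 modularity condition of Rahman & Kocaoglu. Their loss for $C$, which we call $L_C$, has a simple description. One sampler outputs the $An(C)$-part of a data row. The other does the same after regenerating $B(C)$ from fresh noise.

**Theorem 3.4.** *A module $M$ is trainable given $F$ if and only if $B(C)\subseteq M\cup F$ for every c-component $C\subseteq M$. More precisely:*

*i) If the condition holds, some loss with at most $n+1$ queries vanishes whenever $\mathrm{err}=0$ and always satisfies $\mathrm{err}\le2|M|\,L$.*

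*ii) Suppose it fails. There is $\gamma>0$, depending only on $n$, such that for all large $d$ and every $k$-query loss that calls only networks in $M\cup F$, some SCM and some candidate satisfy*
$$L(\text{candidate})\ \le\ L(\text{true module})+44\,n\,k^2\,2^{-\gamma d}.$$
*Every DCM containing this candidate induces a distribution at total variation distance $1$ from $P$.*

Part (i) is a quantitative form of Rahman & Kocaoglu's argument and is proved in Appendix A. Part (ii) is our main result and is proved in Appendix B. Up to constants and an exponentially small loss in the distance, it also holds for strictly positive $P$ (Remark B.5).

Part (ii) also applies to the usual Wasserstein and Jensen–Shannon objectives. Suppose such an objective is zero at the true module of every SCM. Then the two output laws coincide there, so the wrong candidate makes them exponentially close in total variation. Its Jensen–Shannon loss, and its Wasserstein loss relative to the diameter, are then exponentially small.

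### 3.2. All Valid Training Orders

A *schedule* is an ordered partition $M_1,\dots,M_t$ of $\mathcal V$ into modules. It is *valid* if each $M_j$ is trainable given $M_1\cup\dots\cup M_{j-1}$.

**Definition 3.5** ($\mathcal H^*$-graph). The nodes of $\mathcal H^*$ are the c-components of $G$. For $C'\ne C$, it has an edge $C'\to C$ if and only if $C'\cap B(C)\ne\emptyset$.

**Algorithm 1** Complete Modular Training

1. For each c-component $C$, compute $An(C)$ and $B(C)$ by graph search.
2. Build $\mathcal H^*$ and sort its strongly connected components topologically.
3. For each of these components $M$ in turn, minimize $\sum_{C\subseteq M}|C|\,L_C$ over the networks of $M$, and then freeze them.

Steps 1 and 2 take time $O(n(n+|\mathcal E|))$.

**Theorem 3.6.** *A schedule is valid if and only if no edge of $\mathcal H^*$ points from a later stage to an earlier one. Hence the strongly connected components of $\mathcal H^*$ form the unique finest partition that admits a valid order. The output $Q$ of Algorithm 1 satisfies $\mathrm{TV}(P,Q)\le2\sum_C|C|\,L_C$. Each stage can attain zero loss if the earlier stages did.*

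The proof is in Appendix A.

### 3.3. Removing the Order with Encoders

The lower bound arises because a forward call cannot recover the noise behind a data row. If we also train networks that do this, in the manner of Donahue et al. (2017) and Dumoulin et al. (2017), no other module is needed.

Let $c_1<\dots<c_s$ be the vertices of $C$, let $\omega$ collect their noises, and let $Z_i$ be all predecessors of $c_i$. An *encoder* is a kernel $e_i(\omega\mid Z_i,c_i)$, and $e_0$ is the noise prior. Draw a data row, and from it draw $\omega_i\sim e_i$ for each $i$. Let $\lambda_i$ be the total variation distance between the laws of
$$\big(Z_i,\ \mathbb G_{c_i}(Pa(c_i),\omega_{i-1}),\ \omega_{i-1}\big)\qquad\text{and}\qquad(Z_i,\ c_i,\ \omega_i).$$

**Proposition 3.7.** *For every candidate for $C$ and all encoders, $\mathrm{err}\le\sum_i\lambda_i$. If $\mathrm{err}=0$, some encoders make every $\lambda_i$ zero.*

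The proof is in Appendix C.

## 4. Evaluation on Example Graphs

Both papers of Rahman & Kocaoglu add an edge $C'\to C$ when rule 2 fails for the parents of $C$ that lie in $C'$, and then merge cycles. We compare this $\mathcal H$-graph with $\mathcal H^*$.

**An impossible order.** Consider
$$S_1\to S_2\to X\to D_1\to D_2,\qquad S_1\leftrightarrow D_1,\qquad S_2\leftrightarrow D_2,$$
and put $C_i=\{S_i,D_i\}$. Rule 2 fails for the parents of $C_1$ and for those of $C_2$. It holds for $X$, since $P(x\mid\mathrm{do}(s_2))=P(x\mid s_2)$. The $\mathcal H$-graph is therefore $\{X\}\to C_1\to C_2$.

However, $S_2\in B(C_1)$. By Theorem 3.4, no black-box loss can carry out the second stage. Since also $D_1\in B(C_2)$, the two components must be trained together. This refutes the assertion in Appendix B.2 of Rahman & Kocaoglu (2023) that the required ancestors always lie in earlier h-nodes. Their main theorem assumes that every stage converges, so it is not contradicted.

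**An unnecessary merge.** Take $t\ge2$ pairs $C_i=\{S_i,D_i\}$ and a root $Z$. The edges are $S_i\leftrightarrow D_i$, $Z\to S_i$ and $S_i\to D_{i+1}$, with indices modulo $t$. The back-door path $S_i\leftarrow Z\to S_{i+1}$ creates the $\mathcal H$-edge $C_i\to C_{i+1}$, so all $2t$ networks are merged. Yet $B(C_i)=C_i$ for all $i$. Thus $\mathcal H^*$ has no edges, and the pairs can be trained in parallel.

**A necessary network that is not a mediator.** Consider $c_1\leftrightarrow c_2\leftrightarrow c_3$ with $c_1\to w\to c_2$ and $w\leftrightarrow z\to m\to c_3$. The vertex $m$ is not a descendant of $C=\{c_1,c_2,c_3\}$. Each network of $C$, taken alone, can be fed correctly distributed inputs without $\mathbb G_m$. Still $m\in B(C)$, so $\mathbb G_m$ is indispensable.

## 5. Conclusion

The rule-2 ancestor set of a c-component is exactly the set of other networks that black-box adversarial training needs. The graph $\mathcal H^*$ records these sets and describes every valid schedule. Going further requires something beyond forward calls, such as learned encoders.

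## 6. Limitations and Future Work

The lower bound is a worst-case statement over arbitrary mechanisms, and our $\gamma$ decreases exponentially with $n$. It does not cover methods that inspect weights or train auxiliary generators. For Wasserstein or other restricted discriminators, it applies when the true module makes the two output laws equal, or close in total variation. Our schedules train each c-component once, as a whole, on observational data. Extending the characterization to interventional datasets is open.

## A. Sufficiency of the Closure

For $C\subseteq S\subseteq An(C)$, the graphical modularity condition says that $S$ and $Pa(S)$ are d-separated, given the empty set, after deleting the directed edges out of $Pa(S)$.

**Proposition A.1.** *The condition holds if and only if $S$ contains every child and every bi-directed neighbor of $S$ in $An(C)$. Hence $B(C)$ is the unique smallest such set.*

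*Proof.* Suppose $S$ is closed in this sense. An open path from $S$ to $Pa(S)$ has no collider, so it lies in $An(C)$. It uses an edge between $S$ and $An(C)\setminus S$. By closure, this edge is directed into $S$, so it was deleted.

Conversely, let $v\in S$ have a child or bi-directed neighbor $z\in An(C)\setminus S$. Follow a directed path from $z$ towards $C$ until it first meets $Pa(S)$, possibly at $z$ itself. Preceded by the edge from $v$ to $z$, this path has no collider and no deleted edge. □

The next lemma uses the subadditivity argument for Bayesian networks (see Ding et al., 2021).

**Lemma A.2.** *Let a DCM agree with the true SCM outside a module $M$ and induce $Q$. Then $\mathrm{TV}(P,Q)\le2\sum_{C\subseteq M}|C|\,L_C$. If $Q=P$, then $L_C=0$ for every c-component $C$.*

*Proof.* Fix $C$ and put $W=An(C)$, $B=B(C)$ and $W_0=W\setminus B$. The set $W_0$ is ancestral and shares no noise with $B$. So the second sampler of $L_C$ has law
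$$Q^C(W)=P(W_0)\,Q(B\mid\mathrm{do}(W_0)),$$
while $Q(W)=Q(W_0)\,Q(B\mid\mathrm{do}(W_0))$. If $Q=P$, then $Q^C=P(W)$ and $L_C=0$.

In general, $Q^C$ is induced by a DCM on the subgraph $G[W]$, with true networks on $W_0$ and the given networks on $B$. The set $C$ is a c-component of this subgraph. So for $v\in C$, with predecessors $Z$ in $W$, the conditional law of $v$ given $Z$ is $q_v$ under $Q^C$ and $p_v$ under $P$. By the triangle inequality,
$$\mathbb E_P\,\mathrm{TV}(p_v,q_v)\le\mathrm{TV}\big(P(Z)p_v,\,Q^C(Z)q_v\big)+\mathrm{TV}\big(Q^C(Z)q_v,\,P(Z)q_v\big)\le2L_C.$$
Replacing $p_v$ by $q_v$ one vertex at a time, from last to first, gives $\mathrm{TV}(P,Q)\le\sum_v\mathbb E_P\,\mathrm{TV}(p_v,q_v)$. The terms outside $M$ are zero. □

*Proof of Theorem 3.4(i).* Each sampler picks $C\subseteq M$ with probability $|C|/|M|$, runs the corresponding sampler of $L_C$, and outputs $C$ with the result. Then $L=\sum_{C\subseteq M}|C|L_C/|M|$, and Lemma A.2 applies. □

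*Proof of Theorem 3.6.* The characterization is Theorem 3.4 applied to each stage. In a valid schedule the stage index cannot decrease along an edge, so it is constant on strongly connected components. Any topological order of those components is valid.

In Algorithm 1, $L_C$ involves only networks in $B(C)$, which do not change after the stage of $C$. Lemma A.2 with $M=\mathcal V$ gives the error bound. Finally, suppose the earlier stages reached zero loss, and complete them with the true networks. Lemma A.2 gives $Q=P$ for this DCM, and hence zero loss at the current stage. □

## B. Necessity of the Closure

Fix a c-component $C\subseteq M$ and a vertex $m\in B(C)\setminus(M\cup F)$. We allow the samplers to call every network except $\mathbb G_m$.

### B.1. The Hard Models

Take a shortest path $v_0,v_1,\dots,v_r=m$ from $C$ as in Definition 3.3. Then $v_0\in C$ and $v_1,\dots,v_r\in An(C)\setminus C$. The first step is directed, because $C$ is a c-component.

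Put $h=r+2$ and $N=2^\ell$. Let $\mathbb F$ be the field with $N^{h2^h}$ elements, and let $\chi(z)=(-1)^{\mathrm{Tr}(z)}$ be its additive character. The hidden parameters are permutations $g_0,\dots,g_r$ of $[N]$ and tables
$$x_0:[N]\to\mathbb F,\qquad x_i:[N]^2\to\mathbb F\quad(1\le i\le r),\qquad x_{r+1}:[N]\to\mathbb F.$$
All permutations and table entries are drawn independently and uniformly. Variables and noises are divided into slots. A vertex *publishes* a value by writing it in a dedicated slot of its output. Unused output slots are zero.

**Keys.** Each layer $i\in\{0,\dots,r\}$ has a uniform seed $u_i\in[N]$. If step $i$ of the path is $v_{i-1}\leftrightarrow v_i$, the seed is part of that edge's noise. Otherwise, and for $i=0$, it is private to $v_i$. The vertex $v_i$ publishes the key $K_i=g_i(u_i)$. We call $K=(K_0,\dots,K_r)$ a *cell*.

**Entries.** The $h$ entries of the cell $K$ are
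$$X_0=x_0(K_0),\qquad X_i=x_i(K_{i-1},K_i)\quad(1\le i\le r),\qquad X_{r+1}=x_{r+1}(K_r).$$
They are computed as follows.

- The vertex $v_0$ computes $X_0$ and does not publish it.
- If step $i$ is directed, $v_i$ publishes $X_i$, reading $K_{i-1}$ from its parent.
- If step $i$ is bi-directed, $v_{i-1}$ publishes $X_i$. It holds both seeds.
- The vertex $m$ publishes $X_{r+1}$.

For $i\ge1$, the publisher of $X_i$ lies in $An(C)\setminus C$. The value is copied along a directed path until it is read by the first vertex $z_i$ of $C$ on that path.

**Gates.** The vertices of $C$ jointly reveal one bit of the product of the entries. The trace of a product is a standard hard function in multiparty communication (Babai et al., 2001), and the masks below are in the spirit of Feige et al. (1994).

Choose a walk along bi-directed edges of $C$ that starts at $v_0$ and visits $z_1,\dots,z_{r+1}$. Place gates $0,\dots,J$ along it, with $J\le n^2$, so that consecutive gates are at equal or adjacent vertices. Gate $0$ is at $v_0$ and has multiplier $a_0=X_0$. For each $i\ge1$, a separate gate at $z_i$ has the received value $X_i$ as its multiplier. All other multipliers are $1$.

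For $0\le j<J$, gates $j$ and $j+1$ share an independent uniform mask $s_j\in\mathbb F$, stored in a noise that both can read. Set $s_{-1}=1$. For a sign $b\in\{\pm1\}$, the gates publish
$$Y_j=a_js_{j-1}+s_j\quad(j<J),\qquad T=b\,\chi(a_Js_{J-1}).$$

This defines two DCMs $\mathbb G^+$ and $\mathbb G^-$ on $G$, which differ in one network of $C$. Let $P_+$ and $P_-$ be their distributions. There are $O(n^2)$ slots of at most $h2^h\ell$ bits each. So the construction fits in $d$ bits per variable and per noise with $\ell=\lfloor\gamma d\rfloor$, where $\gamma>0$ depends only on $n$.

The keys and the $Y_j$ are independent and uniform. Substituting $s_j=Y_j+a_js_{j-1}$ repeatedly gives
$$T=b\,\chi(X_0X_1\cdots X_{r+1})\,\chi(\rho),\qquad\rho=\sum_{j<J}Y_j\prod_{l>j}a_l.\tag{1}$$
The term $\rho$ does not involve $X_0$. The distributions $P_\pm$ do not depend on the permutations.

For a function $\sigma:[N]^{r+1}\to\{\pm1\}$, let $P_\sigma$ be obtained from $P_+$ by multiplying $T$ by $\sigma(K)$. Constant $\sigma$ gives $P_\pm$. The other $P_\sigma$ are only intermediate data sources in the proof, and need not come from an SCM on $G$.

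### B.2. What a Sampler Can Reach

Fix $b$, and run a sampler with rows from $P_\sigma$ and calls to $\mathbb G^b$. Its *transcript* is the list of its queries and their answers. A call *opens* the key $g_i(u)$ in layer $i$ if its input includes the layer-$i$ seed with value $u$. A transcript is *good* if, in every layer, the keys of its data rows differ from each other and from all opened keys.

**Lemma B.1.** *If $k\le N/2$, the probability of a transcript that is not good, averaged over the permutations, is at most $2nk^2/N$.*

*Proof.* Fix the tables, and reveal each permutation only at the seeds that occur in calls. In a given layer, a row has a fresh uniform key. A new seed receives a key that is uniform among at least $N-k$ unused values. A repeated seed opens no new key. So each query creates a forbidden coincidence in that layer with probability at most $k/(N-k)$. There are at most $k$ queries and $r+1\le n$ layers. □

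A row *touches* the $h$ entries of its cell, and a call touches the entries that its network looks up. The probability of an answer depends on the tables only through the entries it touches. The transcript and the permutations determine which entries are touched and whether the transcript is good.

**Lemma B.2.** *Fix a cell $\kappa$ and a good transcript.*

*i) If all $h$ entries of $\kappa$ are touched, then some row has cell $\kappa$.*

*ii) If a row has cell $\kappa$, then no other query touches $x_0(\kappa_0)$.*

*Proof.* (i) Only $\mathbb G_m$ looks up $x_{r+1}$, and it is never called. So some row has $K_r=\kappa_r$. Suppose this row has $K_i=\kappa_i$ for some $i\ge1$. A call touching $x_i(\kappa_{i-1},\kappa_i)$ would open $\kappa_i$, and another row touching it would repeat $\kappa_i$. Both are excluded. Hence the same row touches this entry, and it has $K_{i-1}=\kappa_{i-1}$. Downward induction gives $K=\kappa$.

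(ii) Any other query touching $x_0(\kappa_0)$ would open or repeat $\kappa_0$. □

Let $\Omega$ be the output set of the loss. Define $\Delta_\sigma\in\mathbb R^\Omega$ by
$$\Delta_\sigma(o)=\tfrac12\Pr[R_0\text{ outputs }o\text{ with a good transcript}]-\tfrac12\Pr[R_1\text{ outputs }o\text{ with a good transcript}].$$
For $y\in\mathbb F^h$, write $\psi(y)=\chi(y_0\cdots y_{h-1})$.

**Lemma B.3.** *Fix a cell $\kappa$, the permutations, the values of $\sigma$ away from $\kappa$, and all table entries except the entries $y=(y_0,\dots,y_{h-1})$ of $\kappa$. Then*
$$\Delta_\sigma=\sum_{j=0}^{h-1}c_j(y)+\sigma(\kappa)\,\psi(y)\,w(y),$$
*where the vector $c_j$ does not depend on $y_j$, the vector $w$ does not depend on $y_0$, and none of them depends on $\sigma(\kappa)$.*

*Proof.* The probability of a transcript and an output is the product of the answer probabilities and a factor determined by the sampler alone. We sum these products over good transcripts.

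If no row has cell $\kappa$, the product does not depend on $\sigma(\kappa)$. By Lemma B.2(i) it is also free of some $y_j$, and we assign it to $c_j$.

Otherwise exactly one row has cell $\kappa$. By (1), its probability is
$$\alpha\cdot\frac{1+\sigma(\kappa)\,\psi(y)\,T\chi(\rho)}2,$$
where $\alpha$ is the probability of its slots other than $T$. Neither $\alpha$ nor $\rho$ depends on $y_0$. By Lemma B.2(ii), the other answer probabilities do not depend on $y_0$ either, and they do not involve $\sigma(\kappa)$. The two summands therefore contribute to $c_0$ and to $w$. □

### B.3. What a Discriminator Can Detect

**Lemma B.4.** *Let $y$ be uniform on $\mathbb F^h$, let $c_j$ and $w$ be as in Lemma B.3, and put $c=\sum_jc_j$. Then*
$$\Big|\mathbb E\,e^{-\|c+\psi w\|_1}-\mathbb E\,e^{-\|c-\psi w\|_1}\Big|\le4N^{-h}.$$

*Proof.* Let $\xi\in\mathbb R^\Omega$ have independent standard Cauchy coordinates, so that $\mathbb E_\xi\,e^{\mathrm i\langle\xi,z\rangle}=e^{-\|z\|_1}$ for every $z$. Since $\psi=\pm1$, the difference in the statement equals
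$$2\mathrm i\;\mathbb E_\xi\,\mathbb E_y\Big[\psi(y)\,\sin\langle\xi,w\rangle\prod_je^{\mathrm i\langle\xi,c_j\rangle}\Big].$$
Fix $\xi$ and absorb the sine into the factor with $j=0$. The inner expectation becomes $\mathbb E_y[\psi\prod_jf_j]$, where $|f_j|\le1$ and $f_j$ does not depend on $y_j$.

Apply Cauchy–Schwarz once for each coordinate. The $j$-th application removes the copies of $f_j$ and duplicates $y_j$. This gives the cube inequality of Babai et al. (1992),
$$\Big|\mathbb E_y\Big[\psi\prod_jf_j\Big]\Big|^{2^h}\le\mathbb E_{y^0,y^1}\prod_{\epsilon\in\{0,1\}^h}\psi\big(y_0^{\epsilon_0},\dots,y_{h-1}^{\epsilon_{h-1}}\big)=\mathbb E_{y^0,y^1}\,\chi\Big(\prod_j(y^0_j+y^1_j)\Big),$$
where $y^0,y^1$ are independent and uniform. Averaging over $y_0^0$ gives zero unless $y^0_j=y^1_j$ for some $j\ge1$. So the right side is at most $h/|\mathbb F|$. The difference is therefore at most $2(h/|\mathbb F|)^{2^{-h}}\le4N^{-h}$. □

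### B.4. Proof of Theorem 3.4(ii)

Write $L(P_\sigma,\mathbb G^b)$ for the loss with rows from $P_\sigma$ and calls to $\mathbb G^b$. Expectations below are over the hidden parameters. We may assume $k\le N/2$, since otherwise the additive term in the theorem exceeds $1$.

Fix $b$, and change $\sigma$ from $+1$ to $-1$ one cell at a time. By Lemmas B.3 and B.4, each change moves $\mathbb E\,e^{-\|\Delta_\sigma\|_1}$ by at most $4N^{-h}$. There are $N^{h-1}$ cells, so the total change is at most $4/N$.

By Lemma B.1,
$$\mathbb E\,\big|L(P_\sigma,\mathbb G^b)-\|\Delta_\sigma\|_1\big|\le2nk^2/N.$$
We use this only at the two constant functions $\sigma$. Since $e^{-z}$ is $1$-Lipschitz for $z\ge0$,
$$\Big|\mathbb E\,e^{-L(P_+,\mathbb G^b)}-\mathbb E\,e^{-L(P_-,\mathbb G^b)}\Big|\le\eta:=\frac{8nk^2}N.$$
Adding the resulting inequalities for the two values of $b$ and regrouping,
$$\sum_{b=\pm1}\mathbb E\Big[e^{-L(P_b,\mathbb G^b)}-e^{-L(P_b,\mathbb G^{-b})}\Big]\le2\eta.$$
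So for some $b$ and some choice of hidden parameters, the bracket is at most $\eta$. Losses lie in $[0,1]$, where $e^{-z}$ decreases at rate at least $1/e$. Using $N\ge2^{\gamma d-1}$,
$$L(P_b,\mathbb G^{-b})\le L(P_b,\mathbb G^b)+e\eta\le L(P_b,\mathbb G^b)+44\,nk^22^{-\gamma d}.$$
Take $\mathbb G^b$ as the true SCM and the restriction of $\mathbb G^{-b}$ to $M$ as the candidate.

Finally, read (1) as a relation among observed values, with $X_0=x_0(K_0)$ and with $X_1,\dots,X_{r+1}$ the values that $C$ receives from its parents. The networks of $C$ enforce this relation whatever the other networks do. It holds with sign $b$ under $P$, and with sign $-b$ under every DCM containing the candidate. The two distributions have disjoint supports. □

**Remark B.5** (Positivity). Modify each network so that, when $\ell$ dedicated private noise bits are all zero, it outputs $d$ further private noise bits. Then $P$ is strictly positive. The argument above applies unchanged to the modified networks with the original row distributions. Switching to the modified rows changes a row's law by at most $n/N$, and hence each loss by at most $2kn/N$. Relation (1) now fails with probability at most $n/N$. Part (ii) follows with a larger constant and with distance at least $1-2n/N$.

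## C. Proof of Proposition 3.7

Extend $Q$ to include the noise $\omega$ of $C$. By the c-component factorization, each $v\notin C$ has conditional law $p_v$ given $\omega$ and its predecessors.

Let $Q_i$ be the law of $(Z_i,c_i,\omega)$ under $Q$, and let $P_i=P(Z_i,c_i)\,e_i$. Let $P_0=Q_0$ be the noise prior. Let $\Gamma_i$ be the kernel that appends the predecessors of $c_i$ not yet present, using their $p_v$, and then appends $c_i$ using the candidate.

Then $Q_i=Q_{i-1}\Gamma_i$ and $\lambda_i=\mathrm{TV}(P_{i-1}\Gamma_i,P_i)$. Kernels do not increase total variation, so
$$\mathrm{TV}(P_i,Q_i)\le\lambda_i+\mathrm{TV}(P_{i-1},Q_{i-1}).$$
Sum over $i$, append the variables after $c_s$, and discard $\omega$. This gives $\mathrm{err}\le\sum_i\lambda_i$.

If $Q=P$, choose $e_i=Q(\omega\mid Z_i,c_i)$. Then $P_i=Q_i$ for all $i$, so every $\lambda_i$ is zero. □
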